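# Rotundity, smoothness and duality beyond Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Fenchel-Moreau conjugacy exchanges rotundity and smoothness, up to constant factors in the moduli, when its coupling is submetric and super-metric. We show that a Banach space admits such a coupling with every separable metric space if and only if it is not an Asplund space. A Banach space so coupled with an Asplund space has the Radon-Nikodým property. In contrast, any two closed non-Asplund subspaces of $\ell_\infty$ carry a coupling for which the exchange works in both directions. The main step is that every non-Asplund Banach space, of arbitrary density character, has every separable Banach space as a Lipschitz quotient, with an absolute constant.

**Keywords:** Asplund space, conjugacy, coupling, Lipschitz quotient, Radon-Nikodým property, rotundity, smoothness.

## 1. Introduction

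When a classical transform is freed from its linear setting, one wants to know how much freedom has been gained. For the Fenchel transform, the correspondence between growth of a function and smoothness of its conjugate (Asplund, 1968; Azé and Penot, 1995) was carried over to metric spaces by Rolewicz (1993); see also Pallaschke and Rolewicz (1997). Penot (2003) reduced it to two inequalities on a coupling $c:X\times Y\to\mathbb R$, in a form which lets $X$ and $Y$ change places.

Suppose $X$ and $Y$ are Banach spaces. A bilinear coupling satisfying these inequalities embeds $X$ into $Y^*$, which severely restricts $X$. We ask when a nonlinear coupling removes this restriction for all separable $X$. This happens exactly when $Y$ is not an Asplund space. For instance, $C[0,1]$, $\ell_\infty$ and the tree space $JT$ of James (1974) can be paired with one another at will, although the dual of none of them contains $c_0$.

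The examples come from Lipschitz quotient maps. Bates, Johnson, Lindenstrauss, Preiss and Schechtman (1999, Theorem 3.18) proved that a Lipschitz quotient of an Asplund space is Asplund; see also Baudier and Lancien (2025, Section 3.8). In the other direction, Johnson, Lindenstrauss, Preiss and Schechtman (2002) proved that a *separable* Banach space *containing* $\ell_1$ has every separable Banach space as a Lipschitz quotient. Kaasik and Quilis (2026) give a metric variant of their construction. To our knowledge, no published result gives this conclusion without those two assumptions. We replace both by the failure of the Asplund property, which is necessary.

The theorem cannot be reduced to separable domains by a linear quotient, since the separable linear quotients of $\ell_\infty$ are reflexive. As in the 2002 paper, we want the map to grow in all directions from a dense set of points. But that construction treats a dense sequence of points one at a time. Ours uses formulas valid at all points at once, and an ultrafilter lemma replaces the weak\* metrizability of the dual ball.

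The results are stated in Section 2. Sections 3 and 4 construct the quotient map, Section 5 derives the couplings, and Section 6 gives the obstruction for Asplund spaces.

## 2. Preliminaries and main results

Banach spaces are real, $B(y,r)$ is a closed ball, and $t^+:=\max(t,0)$. A Banach space is *Asplund* if every continuous convex function on it is Fréchet differentiable on a dense set. This holds iff its separable subspaces have separable duals (see Baudier and Lancien, 2025, Theorem 3.8.2).

For metric spaces $X,Y$ and $c:X\times Y\to\mathbb R$, put
$$[x',x;y',y]:=c(x',y')-c(x,y')-c(x',y)+c(x,y).$$

DEFINITION 2.1. *Let $\kappa,\lambda>0$. We call $c$ a $(\kappa,\lambda)$-coupling of $X$ with $Y$ if, for all $x,x'\in X$, $y,y'\in Y$ and $r\ge0$,*
$$[x',x;y',y]\le\lambda\, d(x,x')\,d(y,y'),\qquad \sup_{w\in B(y,r)}[x',x;w,y]\ge\kappa\, r\,d(x,x'). \tag{1}$$
*We call it a $(\kappa,\lambda)$-pairing if its transpose is also a $(\kappa,\lambda)$-coupling of $Y$ with $X$.*

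These are the $\lambda$-submetric and $\kappa$-super-metric conditions of Penot (2003), imposed at all pairs of points. Write $f^c(y):=\sup_x(c(x,y)-f(x))$, define $g^c$ symmetrically, and let $\gamma^*(t):=\sup_{s\ge0}(st-\gamma(s))$. Propositions 4.1 and 5.1 of that paper give the following, for $f(x_0)$ and $g(y_0)$ finite.

- If $f-c(\cdot,y_0)$ exceeds its value at $x_0$ by at least $\gamma(d(\cdot,x_0))$, then $f^c-c(x_0,\cdot)$ exceeds its value at $y_0$ by at most $\gamma^*(\lambda d(\cdot,y_0))$.
- If $g-c(x_0,\cdot)$ is minimal at $y_0$ and exceeds its minimum by at most $\omega(d(\cdot,y_0))$, with $\omega$ nondecreasing, then $g^c-c(\cdot,y_0)$ exceeds its value at $x_0$ by at least $\omega^*(\kappa d(\cdot,x_0))$.

Conversely, these two conclusions imply (1). Apply the first to $f=c(\cdot,y_0)+\lambda r\,d(\cdot,x_0)$, and the second to the function equal to $c(x_0,\cdot)$ on $B(y_0,r)$ and to $+\infty$ elsewhere. So the next theorem describes the scope of the conclusions themselves.

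THEOREM 2.1. *For a Banach space $Y$ the following assertions are equivalent:*

*(a) $Y$ is not an Asplund space;*

*(b) every separable Banach space is a Lipschitz quotient of $Y$;*

*(c) every subset of $\ell_\infty$, and in particular every separable metric space, has a $(\kappa,\lambda)$-coupling with $Y$ for some $\kappa,\lambda>0$;*

*(d) some Banach space without the Radon-Nikodým property has such a coupling with $Y$.*

*When they hold, one can take $\kappa=1$ and $\lambda=2500$ in (c).*

THEOREM 2.2. *Any two closed non-Asplund subspaces of $\ell_\infty$ admit a $(1/4,\,2\cdot10^7)$-pairing. This applies in particular to any two separable Banach spaces with nonseparable duals.*

If $X$ contains $c_0$, a bilinear coupling exists only when $Y$ contains a complemented copy of $\ell_1$ (Bessaga and Pełczyński, 1958). This excludes $Y=JT$, $C[0,1]$ and $\ell_\infty$. We do not optimize the constants, and we do not claim that one can take $\kappa=\lambda$.

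Recall that a Lipschitz map $\Phi:Y\to Z$ is a *Lipschitz quotient map* if, for some $k>0$, $\Phi(B(y,r))\supset B(\Phi(y),kr)$ for all $y$ and $r$. Both theorems rest on the following one.

THEOREM 2.3. *Let $Y$ be a non-Asplund Banach space, separable or not, and let $Z$ be a separable Banach space. There is a $2500$-Lipschitz map $\Phi:Y\to Z$ such that $\Phi(B(y,r))\supset B(\Phi(y),r)$ for all $y\in Y$ and $r\ge0$.*

## 3. A family of functionals

In Sections 3 and 4, $Y$ is not Asplund. A *cylinder* of $K:=\{0,1\}^{\mathbb N}$ is the set of all sequences with a given initial segment. Two cylinders are nested or disjoint. We begin with a version of the construction of Stegall (1975) in which the values are exact.

LEMMA 3.1. *There are vectors $v_C\in B(0,1)\subset Y$, indexed by the cylinders, and functionals $p_\xi\in Y^*$ of norm at most $4$, indexed by $K$, such that $p_\xi(v_C)=1_C(\xi)$.*

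*Proof.* Let $Y_0$ be a separable subspace with nonseparable dual. The unit ball of $Y_0^*$ contains an uncountable $0.9$-separated set $N$. This ball is weak\* compact and metrizable. After deleting countably many points, we may therefore assume that each weak\* neighbourhood of each point of $N$ contains infinitely many points of $N$. Put $W:=\{3f+g: f\in N,\ \|g\|<0.3\}$.

Let $p=3f+g\in W$, and let $E\subset Y_0$ and $G\subset Y_0^*$ be finite-dimensional subspaces. By compactness, only finitely many points of $N$ lie within distance $0.44$ of $G$. So some $f'\in N$ satisfies $d(f',G)>0.44$ and $\|3(f-f')|_E\|<0.3-\|g\|$. Let $g'$ be a norm-preserving extension of $3(f-f')|_E$. Then $p':=3f'+g+g'$ belongs to $W$, equals $p$ on $E$, and satisfies $d(p',G)>1$. Hence $p'(v)=1$ for some $v$ in the unit ball which is annihilated by $G$.

Enumerate the cylinders by increasing length, and choose $(p_C,v_C)$ successively as such pairs $(p',v)$. At each step, $p$ is the functional of the parent cylinder (any element of $W$ at the first step), while $E$ and $G$ are spanned by the earlier vectors and functionals. By induction, $p_C(v_{C'})$ is $1$ if $C\subset C'$ and $0$ otherwise. Extend each $p_C$ to $Y$ with the same norm. Take for $p_\xi$ a weak\* cluster point of the $p_C$ as $C$ shrinks to $\xi$. ■

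The map $\xi\mapsto p_\xi$ need not be weak\* continuous. We recover enough continuity from iterated ultrafilter limits along a linear order which is not well founded.

Let $\Pi$ be the set of nonempty finite sequences of positive rationals, called *positions*. Give it the Kleene-Brouwer order: $\beta\prec\alpha$ if $\beta$ properly extends $\alpha$, or if $\beta$ is smaller at the first place where they differ. A *history at $\alpha$* is a map $\sigma:\{\beta:\beta\succeq\alpha\}\to\mathbb N$. For $\omega\in\mathbb N^\Pi$, let $\omega_\alpha$ be the history at $\alpha$ obtained by restriction, and put $[\sigma]:=\{\omega:\omega_\alpha=\sigma\}$.

LEMMA 3.2. *To each history $\sigma$, say at $\alpha$, one can assign an ultrafilter $\mathcal U_\sigma$ on $\mathbb N^\Pi$ so that:*

*(a) $\mathcal U_\sigma$ contains $[\sigma]$ and the sets $\{\omega:\omega(\gamma)\ge n\}$, for $\gamma\prec\alpha$ and $n\in\mathbb N$;*

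*(b) if $A\in\mathcal U_\sigma$ and $\beta\prec\alpha$, then $E_\beta A:=\{\omega:A\in\mathcal U_{\omega_\beta}\}$ belongs to $\mathcal U_\sigma$.*

*Proof.* Consider systems of proper filters satisfying (a) and (b). The operators $E_\beta$ of such a system are monotone, commute with finite intersections, and send $\emptyset$ to $\emptyset$. The filters generated by the sets in (a) form a system, because $E_\beta A\supset A$ for each of these sets. Unions of chains of systems are systems, so Zorn's lemma gives a maximal system $(\mathcal U_\sigma)$.

Let $\mathcal U'_\sigma$ consist of the sets $A$ such that $E_{\beta_1}\cdots E_{\beta_k}A\in\mathcal U_\sigma$ for some $k\ge0$ and $\alpha\succ\beta_1\succ\dots\succ\beta_k$. By (b), this membership is preserved when another position is inserted in the sequence. Thus $\mathcal U'_\sigma$ is a proper filter containing $\mathcal U_\sigma$.

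Given $A\in\mathcal U'_\sigma$ and $\beta\prec\alpha$, we may assume $\beta=\beta_i$. Then $E_{\beta_i}\cdots E_{\beta_k}A$ belongs to $\mathcal U'_\sigma$ and is contained in $\{\omega:A\in\mathcal U'_{\omega_\beta}\}$. So $(\mathcal U'_\sigma)$ is a system. Maximality yields
$$E_\beta A\in\mathcal U_\sigma\ \Longrightarrow\ A\in\mathcal U_\sigma\qquad(\beta\prec\alpha).\tag{2}$$

Now fix a set $A$, with complement $A^c$. Adjoin $A$ to each $\mathcal U_\sigma$ which does not contain $A^c$. To check (b), take such a $\sigma$ and $\beta\prec\alpha$, and put $N:=E_\beta(A^c)$.

Membership of $\omega$ in $N$ depends only on $\omega_\beta$. Hence each $\mathcal U_{\omega_\beta}$ contains $A^c$ or $N^c$. By (2), $A^c\cup N^c\in\mathcal U_\sigma$, so the enlarged filter at $\sigma$ contains $N^c$. For $\omega\in N^c$, the enlarged filter at $\omega_\beta$ contains $A$. This proves (b) for the enlarged filters. By maximality, each $\mathcal U_\sigma$ already contains $A$ or $A^c$. ■

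Enumerate $\Pi\times\mathbb N$, so that its subsets become points of $K$. In particular, the graph of a history or of an element of $\mathbb N^\Pi$ is a point of $K$. Define
$$\varphi_\sigma:=\text{weak*-}\lim_{\omega,\ \mathcal U_\sigma}p_{\operatorname{graph}\omega}.$$
Then $\|\varphi_\sigma\|\le4$, and (a) gives $\varphi_\sigma(v_C)=1_C(\operatorname{graph}\sigma)$. Applying (b) to $A=\{\omega:|p_{\operatorname{graph}\omega}(y)-\varphi_\sigma(y)|\le\eta\}$ gives the following property.

> **(S)** If $\sigma$ is a history at $\alpha$, $\beta\prec\alpha$, $y\in Y$ and $\eta>0$, then some history $\tau$ at $\beta$ extends $\sigma$ and satisfies $|\varphi_\tau(y)-\varphi_\sigma(y)|\le\eta$.

A *node* is a nonempty finite sequence $\nu=((a_1,n_1),\dots,(a_k,n_k))$, where the $a_i$ are positive rationals and $n_i\in\mathbb N$. Its length is $|\nu|=k$, its *level* is $a(\nu)=a_k$, and its position is $\bar\nu=(a_1,\dots,a_k)$. Parents, children and siblings have their usual meaning, and $\nu^-$ denotes the parent of $\nu$.

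Suppose neither of the nodes $\mu,\nu$ extends the other. We say that $\mu$ is *above* $\nu$ if, at the first place where they differ, its rational entry is at least that of $\nu$. Otherwise $\mu$ is *below* $\nu$. Thus siblings of equal level are above each other.

Let $\Omega_\nu$ be the set of histories $\sigma$, at $\bar\nu$ or at an extension of $\bar\nu$, such that $\sigma(a_1,\dots,a_i)=n_i$ for all $i\le k$. Put
$$M_\nu(y):=\sup_{\sigma\in\Omega_\nu}\varphi_\sigma(y),\qquad P_\nu(a,y):=\sup\{M_\mu(y):\mu^-=\nu,\ a(\mu)=a\}.$$
Property (S) shows that
$$P_\nu(a,y)\text{ is nonincreasing in }a\text{ and tends to }M_\nu(y)\text{ as }a\to0.\tag{3}$$

LEMMA 3.3. *Let $S$ be a node, $\nu$ an initial segment of $S$ (possibly $S$ itself), and $\mathcal S$ a finite set of nodes below $S$. For $y\in Y$ and $\eta>0$ there is a cylinder $C$ such that:*

*(a) $\varphi_\tau(v_C)=1$ for some $\tau\in\Omega_\nu$ with $\varphi_\tau(y)>M_\nu(y)-\eta$;*

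*(b) $\varphi_\sigma(v_C)=0$ whenever $\sigma\in\Omega_\mu$ and $\mu$ is above $S$ or belongs to $\mathcal S$.*

*Proof.* By (S), a history $\tau$ with the value required in (a) exists at $\beta=(\bar\nu,a)$ for every small $a$. Take $a$ smaller than the rational entry which follows $\nu$ in $S$ and in each member of $\mathcal S$ extending $\nu$. We show that finitely many coordinates distinguish the graph of $\tau$ from the graphs of all $\sigma$ in (b). A small cylinder around the graph of $\tau$ then has the required properties.

If $\mu$ extends $\nu$, then $\sigma$ is undefined at $\beta$, so its graph omits $(\beta,\tau(\beta))$. Otherwise, let $(a'_i,n'_i)$ be the first entry of $\mu$ which differs from that of $\nu$.

- If $a'_i>a_i$, then $\sigma$ is again undefined at $\beta$.
- If $a'_i=a_i$, the graph of $\sigma$ omits $((a_1,\dots,a_i),n_i)$, which lies in the graph of $\tau$.
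- If $a'_i<a_i$, then $\mu\in\mathcal S$. The graph of $\sigma$ contains $((a_1,\dots,a_{i-1},a'_i),n'_i)$, and $\tau$ is undefined at that position. ■

We call $v_C$ a *bump for $\nu$*. Adding $bv_C$ to $y$, with $b>0$, raises $M_\nu$ by at least $b-\eta$.

## 4. From functionals to Lipschitz quotients

Fix the nodes $o:=((1,1))$ and $q:=((1,2))$. The node $o$ and its extensions are called *vertices*. Put
$$|y|:=\sup\{|\varphi_\sigma(y)|:\sigma\in\Omega_o\cup\Omega_q\}\le4\|y\|,$$
$$\Gamma_k(y):=M_q(y)-P_q(1/k,y),\qquad \Lambda_k:=20000\cdot2^k.$$
By (3), $\Gamma_k(y)$ decreases to $0$ as $k\to\infty$.

We define functions $\theta_\mu$ and $m_\mu$ on $Y$ by induction on the length of the vertex $\mu$. First, $\theta_o:=\Gamma_1/16$ and $m_o:=M_o-\theta_o$. For a child $\mu$ of $\nu$, with $\mu'$ ranging over the other children of $\nu$, set
$$\begin{aligned}
s_\mu&:=M_\mu-m_\nu-a(\mu),\\
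A_\mu&:=M_\mu-\sup\{M_{\mu'}:a(\mu')\ge a(\mu)\},\\
R_\mu&:=A_\mu^++\Lambda_{|\nu|}\,a(\mu),\\
\theta_\mu&:=\tfrac1{16}\min\Big\{\Gamma_{|\mu|},\ \tfrac12A_\mu,\ \inf_{\mu'}\max\,(R_\mu-R_{\mu'},\,-s_{\mu'})\Big\},\\
m_\mu&:=\max\,(m_\nu+a(\mu),\ M_\mu-\theta_\mu).
\end{aligned}\tag{4}$$
The infimum is finite, since at a given point the children with $s_{\mu'}>0$ have bounded levels. With respect to $|\cdot|$, the functions $A_\mu,R_\mu,\Gamma_k$ are $2$-Lipschitz. By induction, $\theta_\mu$, $m_\mu$ and $s_\mu$ have Lipschitz constants at most $1/4$, $5/4$ and $9/4$, whatever the length of $\mu$.

We shall use the following observation. For $\delta>0$, only finitely many children of $\nu$ satisfy $A_\mu(y)\ge\delta$ at a given point $y$. Indeed, their values $M_\mu(y)$ are bounded and $\delta$-separated.

For each vertex $\nu$ define
$$H_\nu:=M_\nu-m_\nu,\qquad O_\nu:=\{H_\nu>0\},$$
$$u_\nu:=\Big(\sup_{\mu^-=\nu}\big[a(\mu)+\min(s_\mu,\,s_\mu/\Lambda_{|\nu|})\big]\Big)^+.$$
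Then $u_\nu$ is $9$-Lipschitz for the norm, and $0\le u_\nu\le H_\nu^+$. We also have $H_\nu\le\Gamma_{|\nu|}/16$. For a child $\mu$ of $\nu$,
$$H_\mu=\min(s_\mu,\theta_\mu)\le H_\nu-a(\mu).\tag{5}$$

The function $u_\nu$ is a staircase with slightly tilted steps. Among the children with $s_\mu>0$, the score $R_\mu$ decides which one occupies a step. The term $\Gamma_{|\mu|}$ forces $H_\mu$ to be small for long vertices.

LEMMA 4.1. *The sets $O_\mu$, for the children $\mu$ of $\nu$, are disjoint open subsets of $O_\nu$. On each of them, $u_\nu$ coincides with a $(9/\Lambda_{|\nu|})$-Lipschitz function on $Y$, and $u_\nu\le a(\mu)+H_\nu/\Lambda_{|\nu|}$.*

*Proof.* At a point of $O_\mu\cap O_{\mu'}$ both $s_\mu$ and $s_{\mu'}$ are positive. Then (4) gives $R_\mu>R_{\mu'}$ and $R_{\mu'}>R_\mu$, which is impossible. The inclusion follows from (5).

Write $\Lambda=\Lambda_{|\nu|}$ and $a=a(\mu)$. Fix a point of $O_\mu$, and put $t:=a+s_\mu/\Lambda>a$. We claim that a child $\mu'$ of level $a'>a$ contributes at most $t$ to the supremum defining $u_\nu$.

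If $s_{\mu'}>0$, then $R_\mu>R_{\mu'}$, so $\Lambda(a'-a)<A_\mu$. Since $s_{\mu'}\le s_\mu-A_\mu$, we get $a'+s_{\mu'}/\Lambda<t$.

If $s_{\mu'}\le0$, the contribution is $t':=M_{\mu'}-m_\nu\le a'$. Suppose $t'>t$. By (3), there is a child $\mu''$ with level in $(t,t')$ and $s_{\mu''}>0$. Its contribution exceeds $t$, contrary to the first case.

It follows that on $O_\mu$
$$u_\nu=\sup\{a(\mu')+s_{\mu'}/\Lambda:\ \mu'^-=\nu,\ a(\mu')\le a\}.$$
This proves the remaining assertions. ■

The next lemma is the main estimate. Although $m_\nu$ involves all the ancestors of $\nu$, four bumps suffice to control it.

LEMMA 4.2. *Let $S$ be a proper extension of a vertex $\nu$, and suppose $M_S(y)>m_\nu(y)$. For every $b>0$ there is $y'\in B(y,4b)$ for which the increments $\Delta$ from $y$ to $y'$ satisfy:*

*(a) $0\le\Delta\varphi_\sigma\le b$ for $\sigma\in\Omega_o$, and $\Delta\varphi_\sigma=0$ if $\sigma\in\Omega_\mu$ for a vertex $\mu$ above $S$;*

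*(b) $\Delta M_S\ge0.99b$, and $\Delta\Gamma_j\ge0.99b$ for $j\le|\nu|+1$;*

*(c) $b/2\le\Delta m_\nu\le31b/32$.*

*In particular, $\Delta(M_S-m_\nu)\ge b/50$.*

*Proof.* We first treat all sufficiently small $b$. Let $\nu_1=o,\dots,\nu_k=\nu$ be the initial segments of $\nu$, and put $G_l:=M_{\nu_l}-\theta_{\nu_l}$. By (4),
$$m_{\nu_l}=\max_{i\le l}\big(G_i+a(\nu_{i+1})+\dots+a(\nu_l)\big).\tag{6}$$
By (5), $y\in O_{\nu_l}$ for all $l$, so $A_{\nu_l}(y)>0$ for $l\ge2$. Let $\mathcal S$ consist of the siblings $\mu'$ of the $\nu_l$, $2\le l\le k$, which have smaller level than $\nu_l$ and satisfy $A_{\mu'}(y)\ge A_{\nu_l}(y)/4$. This set is finite.

Let $j$ be the least index attaining the maximum in (6) for $m_\nu(y)$. If $j>1$, let $i$ be an index attaining it for $m_{\nu_{j-1}}(y)$. If $j=1$, let $i=1$.

Apply Lemma 3.3, with this $S$ and $\mathcal S$ and with $\eta=b/100$, to each of $S,\nu_i,\nu_j$. Add the vectors $v_C$ of the maximal cylinders among the three obtained. Add also a bump for $q$, with the same $\eta$, taking in Lemma 3.3 a child of $q$ of level less than $1/(k+1)$ as the distinguished node. Call the sum $h$.

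Since $o$ and $q$ are above each other, $0\le\varphi_\sigma(h)\le1$ on $\Omega_o\cup\Omega_q$. Also $\|h\|\le4$. Thus $y':=y+bh$ satisfies (a) and (b), and $\Delta M_{\mu'}=0$ for $\mu'\in\mathcal S$.

Each $\theta_\mu$ changes by at most $b/4$, so $\Delta G_i$ and $\Delta G_j$ are at least $b/2$. For $l\ge j$, the index $j$ attains the maximum for $m_{\nu_l}(y)$. Therefore
$$\Delta m_{\nu_l}\ge b/2\qquad\text{for }\max(j-1,1)\le l\le k.\tag{7}$$

We next show that $\Delta G_l\le31b/32$ for $l\ge j$. For $l=1$ this follows from (a) and (b). Let $l\ge2$, and put $\mu:=\nu_l$ and $D:=\Delta M_\mu\in[0,b]$. By (a), $\Delta A_\mu=\Delta R_\mu=D$. Consider the term of a sibling $\mu'$ in the infimum of (4).

- If $\mu'$ is above $\mu$ or belongs to $\mathcal S$, then $\Delta M_{\mu'}=0$. Hence $\Delta R_{\mu'}\le0$, and $\Delta(-s_{\mu'})\ge b/2$ by (7). The term increases by at least $\min(D,b/2)\ge D/2$.
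- Otherwise the term is at least $\frac34A_\mu(y)$ at $y$. At $y'$ it is at least $\frac34A_\mu(y)-4b$, which is at least $\frac12A_\mu(y)+D/2$ when $b\le A_\mu(y)/18$.

The other two entries of the minimum in (4) also increase by at least $D/2$. Thus $\Delta\theta_\mu\ge D/32$, and $\Delta G_l\le31D/32\le31b/32$.

The indices $l<j$ do not attain the maximum for $m_\nu(y)$, so they are irrelevant for small $b$. Together with (7), this proves (c).

For arbitrary $b$ we use the usual ordering argument (compare Brezis and Browder, 1976). On $Y\times[0,b]$, write $(w,t)\le(w',t')$ if $t\le t'$ and the conclusions hold from $w$ to $w'$ with parameter $t'-t$. This is a closed partial order. Chains have upper bounds, because $\|w'-w\|\le4(t'-t)$ and $Y$ is complete. Take a maximal element $(y',t)\ge(y,0)$. Since $M_S(y')>m_\nu(y')$, the first part of the proof forces $t=b$. ■

LEMMA 4.3. *(a) For each $k$, the union of the sets $O_\nu$ with $|\nu|=k$ is dense in $Y$.*

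*(b) Let $y\in O_\nu$ and let $r>0$ be rational. There are a child $\mu$ of $\nu$, a child $S$ of $\mu$ of level $r$, and $y'\in B(y,400H_\nu(y))$ such that $M_S(y')>m_\mu(y')$.*

*Proof.* (a) An arbitrarily small multiple of a suitable bump for $q$ makes $\Gamma_1$ positive, so $O_o$ is dense. It remains to approximate a point $y\in O_\nu$ by points in the regions of the children of $\nu$.

By (3), some child satisfies $s_\mu(y)>0$. Let $T$ be the supremum of $R_\mu(y)$ over such children, and fix $\delta>0$. Choose one of them with $R_\mu(y)>T-\delta$. We may assume $A_\mu(y)>-\delta$. Indeed, if $A_\mu(y)\le0$, replace $\mu$ by a child of the same level whose value $M_\mu(y)$ is no smaller and is within $\delta$ of $P_\nu(a(\mu),y)$.

Apply Lemma 4.2 with $S=\mu$ and $b=4\delta$. At the resulting point $y'$,
$$s_\mu>0,\qquad A_\mu>0,\qquad \Gamma_{|\mu|}>0,\qquad R_\mu>T+\delta.$$
For a sibling $\mu'$ above $\mu$, the value $R_{\mu'}$ has not increased and $s_{\mu'}$ has decreased by at least $2\delta$. So at $y'$ it satisfies $R_{\mu'}\le T$ or $s_{\mu'}\le-2\delta$.

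Now consider $\mu$ together with the siblings below it for which $R_{\mu'}\ge R_\mu-A_\mu/2$ at $y'$. They satisfy $A_{\mu'}\ge A_\mu/2$. Hence they are finite in number, have distinct levels, and satisfy $s_{\mu'}>0$. Among those with the largest score, let $\mu_*$ have the lowest level.

A small multiple of a suitable bump for $\mu_*$ strictly increases $R_{\mu_*}$. It does not increase the scores tied with it, since they belong to nodes above $\mu_*$. All other comparisons hold with a uniform margin and persist. The new point lies in $O_{\mu_*}$, and it can be taken within $17\delta$ of $y$.

(b) Put $\delta:=H_\nu(y)$. For a small rational $a<\delta/2$, property (S) gives $\tau\in\Omega_\nu$ at the position $(\bar\nu,a,r)$ with $\varphi_\tau(y)>M_\nu(y)-\delta/2$. This history belongs to $\Omega_S$, where $S$ is a child of level $r$ of a child $\mu$ of $\nu$ of level $a$. In particular $M_S(y)-m_\nu(y)>a$.

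Apply Lemma 4.2 to $\nu$ and $S$ with $b=100\delta$. At the resulting point $y'$,
$$M_S-m_\nu>a,\qquad M_\nu-M_S\le2\delta,\qquad A_\mu\ge98\delta,\qquad\Gamma_{|\mu|}\ge99\delta.$$
A sibling $\mu'$ above $\mu$ satisfies $-s_{\mu'}\ge49\delta$. A sibling below $\mu$ satisfies $A_{\mu'}\le M_\nu-M_\mu\le2\delta$, whence $R_\mu-R_{\mu'}\ge96\delta$. Therefore
$$\theta_\mu\ge49\delta/16>2\delta\ge M_\mu-M_S.$$
By (4), $M_S>m_\mu$ at $y'$. ■

*Proof of Theorem 2.3.* Assume $Z\ne\{0\}$. Let $(z_k)$ be a sequence in its unit sphere, every tail of which is dense in that sphere. Put
$$u_k:=\sup_{|\nu|=k}u_\nu,\qquad F_n:=\sum_{k\le n}u_kz_k.$$
The sets $O_\nu$ with $|\nu|=k$ are disjoint, and $u_k=u_\nu$ on $O_\nu$.

The vertices whose regions contain a given point form a chain. Along this chain, Lemma 4.1 and (5) give a telescoping sum, so that
$$\sum_{j\ge k}u_j(y)\le2H_\nu(y)\le\Gamma_k(y)/8\qquad(y\in O_\nu,\ |\nu|=k).\tag{8}$$
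Thus $F_n$ converges pointwise to a map $F:Y\to Z$.

On each $O_\mu$ with $|\mu|=n$, Lemma 4.1 shows that $F_{n-1}$ coincides with a map of Lipschitz constant at most $9\sum_{k<n}\Lambda_k^{-1}$. Hence $F_n$ is $10$-Lipschitz on the closure of $O_\mu$. Outside these regions $F_n=F_{n-1}$.

Any segment splits into at most three pieces, each having both endpoints in the closure of one region or both outside all the regions. By induction every $F_n$ is $10$-Lipschitz, and so is $F$.

We claim that, for $y\in Y$ and $z\in Z$ with $r:=\|z\|>0$, there is $y'$ such that
$$\|y'-y\|\le201r,\qquad\|F(y')-F(y)-z\|\le r/10.\tag{9}$$

Let $\varepsilon>0$ be small compared with $r$. Below, $O(\varepsilon)$ involves only absolute constants. Choose $k\ge2$ with $\|rz_k-z\|<\varepsilon$ and $\Gamma_{k-1}(y)<\varepsilon$.

By Lemma 4.3(a), some point within $\varepsilon$ of $y$ lies in a set $O_\nu$ with $|\nu|=k-1$. At that point $H_\nu=O(\varepsilon)$. Lemma 4.3(b) then provides a vertex $\mu$ of length $k$, a child $S$ of $\mu$ of level at least $r$, and a point $y_1$ with
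$$\|y_1-y\|=O(\varepsilon),\qquad M_S(y_1)>m_\mu(y_1).$$
In particular $y_1\in O_\mu$, and (8) gives $\sum_{j\ge k}u_j(y_1)=O(\varepsilon)$.

Lemma 4.2, applied to $\mu$ and $S$ with $b=50r$, gives $y_2\in B(y_1,200r)$ with $M_S(y_2)-m_\mu(y_2)\ge r$. Hence $u_\mu(y_2)\ge r$. Moving $y_2$ towards $y_1$, we may assume $u_\mu(y_2)=r$.

By Lemma 4.1, $u_\mu$ varies by at most $1800r/\Lambda_k<r/10$ along any subsegment of $[y_1,y_2]$ contained in the region of a child of $\mu$. These regions are open and disjoint, so they do not cover the segment. Let $y'$ be its last uncovered point. Then $|u_\mu(y')-r|\le1800r/\Lambda_k$. It follows that $y'\in O_\mu$ and that $u_j(y')=0$ for $j>k$.

Using the estimate for $F_{k-1}$ on $O_\mu$, we obtain
$$\|F(y')-F(y_1)-rz_k\|\le1800r\sum_{j\le k}\Lambda_j^{-1}+O(\varepsilon)\le0.09r+O(\varepsilon).$$
This proves (9).

Apply (9) repeatedly to the remaining error, as in the open mapping theorem. The points obtained converge to an exact solution of $F(y')=F(y)+z$, with $\|y'-y\|\le201r/0.9<250r$. The map $\Phi:=250F$ has the required properties. ■

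## 5. From Lipschitz quotients to couplings

Let $\Phi:Y\to\ell_1$ be $L$-Lipschitz, with $\Phi(B(y,r))\supset B(\Phi(y),r)$ for all $y$ and $r$. For $X\subset\ell_\infty$, set $c(x,y):=\langle x,\Phi(y)\rangle$. Then
$$[x',x;y',y]=\langle x'-x,\ \Phi(y')-\Phi(y)\rangle,$$
so $c$ is a $(1,L)$-coupling. Together with Theorem 2.3, this proves (a) ⇒ (b) ⇒ (c) in Theorem 2.1, with the stated constants. The implication (c) ⇒ (d) follows by taking $X=c_0$.

To obtain a pairing we add two such couplings. Each may spoil the other, and a third term compensates for this.

*Proof of Theorem 2.2.* Let $\Psi:X\to\ell_1$ and $\Phi:Y\to\ell_1$ be given by Theorem 2.3, and put $L=2500$. Let $I_X$ and $I_Y$ be isometric embeddings of $X$ and $Y$ into the elements of $\ell_\infty$ supported on the even integers.

Choose a symmetric infinite matrix $J$ with entries $\pm1$, such that every pattern of signs on a finite set of columns occurs in some odd row. As for the graph of Rado (1964), it suffices to list the patterns and assign to each a new odd index larger than all indices used so far. The operator $J:\ell_1\to\ell_\infty$ has norm one, and $\sup_{n\text{ odd}}|(J\zeta)_n|=\|\zeta\|_1$. Define
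$$c(x,y):=\langle I_Xx,\Phi(y)\rangle+\langle I_Yy,\Psi(x)\rangle+2\langle J\Psi(x),\Phi(y)\rangle.$$
The first inequality of (1) holds with $\lambda=2L+2L^2<2\cdot10^7$.

Fix $x,x'\in X$, and put
$$d:=\|x'-x\|,\qquad s:=\|\Psi(x')-\Psi(x)\|_1,\qquad \xi:=I_Xx'-I_Xx+2J(\Psi(x')-\Psi(x)).$$
The even coordinates give $\|\xi\|_\infty\ge d-2s$, and the odd ones give $\|\xi\|_\infty\ge2s$. On $B(y,r)$, the middle term of $c$ contributes at most $rs$ in absolute value to the bracket. Consequently
$$\sup_{w\in B(y,r)}[x',x;w,y]\ge r\|\xi\|_\infty-rs\ge r\max(d-3s,\,s)\ge rd/4.$$
Since $J$ is symmetric, the same argument applies to the transpose of $c$. ■

When $Y$ is separable, an embedding of $X$ into $\ell_\infty$ is also necessary, up to bi-Lipschitz equivalence. By (1), one is given by the coordinates $x\mapsto[x,x_0;y',y]/\|y'-y\|$, with $y\ne y'$ in a countable dense set.

## 6. From couplings to the Radon-Nikodým property

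The remaining implication (d) ⇒ (a) of Theorem 2.1 is the following statement. For bilinear couplings, it is the classical fact that the dual of an Asplund space has the Radon-Nikodým property (Namioka and Phelps, 1975). The use of an almost extremal segment is borrowed from Bates et al. (1999, Theorem 2.3).

PROPOSITION 6.1. *If a Banach space $X$ has a $(\kappa,\lambda)$-coupling with an Asplund space $Y$, then $X$ has the Radon-Nikodým property.*

*Proof.* Suppose not. Then $X$ contains a nonempty bounded set $D$ which is not dentable (see Diestel and Uhl, 1977). So there is $\delta>0$ such that each $h\in D$ lies in the closed convex hull of $\{h'\in D:\|h'-h\|\ge\delta\}$.

Consider the functions
$$u_{x,t,h}:=t^{-1}\big(c(x+th,\cdot)-c(x,\cdot)\big)\qquad(x\in X,\ t>0,\ h\in D).$$
By (1) they have a common Lipschitz bound. Let $p(e)$ be the supremum of $s^{-1}(u(y+se)-u(y))$ over all these functions $u$, all $y\in Y$ and all $s>0$. Then $p$ is continuous and sublinear, and $u(y')-u(y)\le p(y'-y)$.

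Since $Y$ is Asplund, $p$ has a Fréchet derivative $g$ at some point $e$. Fix $0<\eta<\kappa\delta/6$, and take $\rho>0$ such that
$$p(e+w)\le p(e)+g(w)+\eta\rho\qquad(\|w\|\le\rho).$$
Choose $y$ and $s$ so that some function $u$ of the family satisfies
$$u(y+se)-u(y-se)>\alpha:=2sp(e)-\eta\rho s.\tag{10}$$
For any such $u$, compare $y+sw$ with $y-se$ and with $y+se$. This gives, for $\|w\|\le\rho$,
$$-2\eta\rho s\le u(y+sw)-u(y-se)-sp(e)-sg(w)\le\eta\rho s.$$
Thus the difference of two functions satisfying (10) oscillates by at most $6\eta\rho s$ on $B(y,\rho s)$.

The function $\psi(x):=c(x,y+se)-c(x,y-se)$ is Lipschitz on $X$. Inequality (10) for $u_{x,t,h}$ reads $t^{-1}(\psi(x+th)-\psi(x))>\alpha$. Take $x_0,t_0,h$ and $\zeta>0$ for which this quotient exceeds $\alpha+\zeta$. Choose $h_1,\dots,h_n\in D$, each at distance at least $\delta$ from $h$, and a convex combination $\bar h$ of them with $\operatorname{Lip}(\psi)\,\|\bar h-h\|<\zeta$.

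By the theorems of Rademacher and Fubini, the restriction of $\psi$ to $x_0+\operatorname{span}(h,h_1,\dots,h_n)$ has a point $x$ of differentiability with $\psi'(x)h>\alpha+\zeta$. Then $\psi'(x)\bar h>\alpha$, so $\psi'(x)h_i>\alpha$ for some $i$. For small $t$, both $u_{x,t,h}$ and $u_{x,t,h_i}$ satisfy (10).

Their difference is $t^{-1}(c(x+th,\cdot)-c(x+th_i,\cdot))$. By the second inequality of (1), it oscillates by at least $\kappa\delta\rho s$ on $B(y,\rho s)$. This contradicts $6\eta<\kappa\delta$. ■
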